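# Polynomial Hardness of Verifying Sparse Recovery through Constrained Minimal Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately an efficient algorithm can assess a given sensing matrix with $n$ columns. Under the randomized Exponential Time Hypothesis, there is an absolute constant $\gamma>0$ with the following property. For any fixed $0<\epsilon<\gamma$, no polynomial-time algorithm distinguishes matrices whose $\ell_1$-constrained minimal singular value ($\ell_1$-CMSV) of order $n^{1-\epsilon}$ is close to one from matrices that annihilate an $n^{1-\gamma}$-sparse vector. This holds even for partial Hadamard matrices, and even in time $n^{o((\log n)^{1/7})}$. Hence the recoverable sparsity level and the Euclidean distortion of a subspace cannot be approximated within a fixed power of $n$. The proof rests on an entropic uncertainty principle for functions supported on an intersection of binary quadrics, and on a superexponential lower bound for approximating the dimension of a common isotropic subspace.

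## I. Introduction

A sensing matrix $A\in\mathbb R^{m\times n}$ turns a $k$-sparse signal $x$ into measurements
$$y=Ax+w,$$
where $w$ is noise. Whether $\ell_1$ minimization returns a good estimate of $x$ depends on $A$. Tang and Nehorai [1] described this dependence by the $\ell_1$-CMSV and by the least value of $\|z\|_1^2/\|z\|_2^2$ on the kernel of $A$. Both are defined by continuous programs, which suggested that they could be estimated for a given matrix. The algorithms of [1] were tested on Gaussian, Bernoulli and Hadamard matrices.

We ask how close any efficient algorithm can come. The linear programs of [1] determine the kernel quantity within a factor $\sqrt n$. A factor $n^{o(1)}$ would certify good matrices at almost their true sparsity level. We show that a fixed power of $n$ must be lost.

The paper makes three contributions. First, we prove this polynomial gap, with an exponent that does not shrink as the polynomial running time grows. Second, we determine the least entropy of a kernel vector for a class of partial Hadamard matrices defined by bilinear forms over $\mathbb F_2$. It is governed by the largest subspace on which the forms vanish. Third, we show that estimating the dimension of that subspace of $\mathbb F_2^d$, within a small constant times $d$, requires time $\exp(\Omega(d^{8/7}))$. This step does not use the PCP theorem.

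Convex relaxations for verification were also developed in [2], [3]. Exact verification is NP-hard [4], and Weed [5] proved NP-hardness with a constant gap for the restricted isometry property. Polynomial gaps for that property are known under an average-case assumption on planted subgraphs [6]. Worst-case hardness of finding exactly sparse kernel vectors is studied in [7].

The closest result is due to Bhattiprolu [8]. It rules out a factor $2^{(\log n)^{1-\epsilon}}$ for the $\ell_2/\ell_1$ distortion unless NP has randomized quasi-polynomial algorithms, and it leaves open the $\ell_2/\ell_r$ ratio for fixed $1<r<2$. Under our stronger worst-case hypothesis, we obtain a factor $n^{\Omega(1)}$ for every $1\le r<2$. The isotropic subspace problem was shown to be NP-hard by Bei et al. [9]. Their instances come from graphs and can be solved in time $2^{O(d)}$, which is too fast for our purpose.

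Section II fixes the definitions. Section III states the main theorem and derives it from two others, which are proved in Sections IV and V. Section VI concludes, and the Appendix contains the algebraic encoding.

## II. Recovery Conditions and the Complexity Assumption

Following [1], put
$$s(z)=\frac{\|z\|_1^2}{\|z\|_2^2},\qquad \rho_s(A)=\min_{z\ne0,\ s(z)\le s}\frac{\|Az\|_2}{\|z\|_2}.$$
The second quantity is the $\ell_1$-CMSV. At noise level $\varepsilon$, the Basis Pursuit error is at most $2\varepsilon/\rho_{4k}(A)$ [1].

Let $s_*(A)$ and $s_\infty(A)$ be the minima of $s(z)$ and $\|z\|_1/\|z\|_\infty$ over nonzero kernel vectors. Then $s_\infty\le s_*\le s_\infty^2$, and $s_\infty$ is computed by $n$ linear programs. The distortion of the kernel is $\sqrt{n/s_*}$.

Let $k^*(A)$ be the largest $k$ such that any $k$ coordinates of any nonzero kernel vector carry less than half of its $\ell_1$ norm. This is the largest sparsity level at which noiseless recovery always succeeds. We have $k\le k^*$ whenever $4k<s_*$ or $2k<s_\infty$ [1].

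We write $\hat f$ for the unitary Walsh–Hadamard transform. A *partial Hadamard matrix* consists of some of the rows of this transform. Logarithms and entropies $\mathbf H$ are in base two.

By ETH we mean that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{cN})$. A *formula* will be an instance of not-all-equal 3-SAT in which each variable occurs at most four times. Its size $N$ counts variables and clauses. By sparsification [10] and the standard linear-size reductions, ETH rules out time $2^{o(N)}$ for formulas.

## III. Hardness of Verification Based on the $\ell_1$-Constrained Minimal Singular Value

**Theorem 1.** *There is an absolute constant $\gamma>0$ such that the following holds for all fixed $0<\epsilon<\gamma$ and $0<\delta<1$. A randomized reduction maps a formula of size $N$, in time $\exp(O(N^{7/8}))$, to a partial Hadamard matrix $A$ with $n$ columns, and:*

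1. *If the formula is satisfiable, the kernel of $A$ contains a nonzero $\{0,1\}$-vector with at most $n^{1-\gamma}$ ones.*
2. *Otherwise, with probability $1-o(1)$, we have $\rho_s(A)\ge1-\delta$ for $s=n^{1-\epsilon}$.*

*Under ETH, no algorithm running in time $n^{o((\log n)^{1/7})}$ distinguishes the two kinds of matrices.*

Since $A$ has orthonormal rows, its restricted isometry constant of order $\lfloor n^{1-\epsilon}\rfloor$ is at most $2\delta$ in the second case.

To describe the proof, let $\mathcal B$ be a linear space of bilinear forms on $G=\mathbb F_2^d$. A subspace $U$ is *isotropic* if all these forms vanish on $U\times U$. Let $\alpha(\mathcal B)$ be the largest dimension of such a subspace, and put
$$S_t=\{(u_1,\dots,u_t)\in G^t:\ B(u_i,u_j)=0\text{ for all }B\in\mathcal B\text{ and all }i,j\}.$$
The proof has two steps.

**Theorem 2.** *For $t\ge3$, every real unit vector $f$ supported on $S_t$ satisfies*
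$$\mathbf H(\hat f^{\,2})\ge t\,(d-\alpha(\mathcal B))-299d-t^2 .$$

The normalized indicator of $U^t$, for a largest isotropic $U$, attains the main term.

**Theorem 3.** *There is an absolute constant $0<\gamma\le1/4$ such that the following holds for every fixed $\eta>0$. A randomized polynomial-time reduction maps a formula of size $N$ to a space $\mathcal B$ of forms on $\mathbb F_2^d$, where $d\to\infty$ and $d=O(N^{7/8})$. If the formula is satisfiable, then $\alpha(\mathcal B)\ge\gamma d$. Otherwise $\alpha(\mathcal B)\le\eta d$ with probability $1-o(1)$.*

*Proof of Theorem 1.* Apply Theorem 3, fix an even $t\ge300/\eta$, and put $n=2^{td}$. Let $A$ consist of the rows indexed by $G^t\setminus S_t$. Its kernel is $\{\hat f:\operatorname{supp}f\subseteq S_t\}$.

If $U$ is isotropic, then $U^t\subseteq S_t$, so the indicator of $(U^\perp)^t$ lies in the kernel. This proves the first claim. Kernel vectors of this type also underlie the sampling lower bound of [11].

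Suppose $\alpha(\mathcal B)\le\eta d$. For large $d$, Theorem 2 gives $\mathbf H(z^2)\ge(1-2\eta)\log n$ for every unit kernel vector $z$. Let $\mu$ be the squared norm of its $K=\lfloor n^{1-\epsilon/2}\rfloor$ largest entries. Then
$$\mathbf H(z^2)\le1+(1-\mu\epsilon/2)\log n,$$
so $\mu\le5\eta/\epsilon$. The other entries have magnitude at most $K^{-1/2}$. Hence any unit $x$ with $s(x)\le n^{1-\epsilon}$ satisfies
$$|\langle x,z\rangle|\le\sqrt{5\eta/\epsilon}+\sqrt{n^{1-\epsilon}/K}.$$
Since $\|Ax\|_2^2=1-\max_z\langle x,z\rangle^2$, a small enough $\eta$ gives the second claim. The time bound follows from $\log n=O(N^{7/8})$. ∎

**Corollary 1.** *Assume ETH, and fix $0<c,\epsilon<\gamma$ and $0<\delta,\eta<1$. No randomized polynomial-time algorithm performs any of the following tasks.*

1. *Approximate $s_*(A)$ or $k^*(A)$ within $n^c$, or, for fixed $1\le r<2$, approximate the maximum of $\|z\|_2/\|z\|_r$ on the kernel within $n^{c(1/r-1/2)}$. This holds even for partial Hadamard matrices.*
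2. *Among matrices with $m=\lceil n^{1-\epsilon}\rceil$ rows, distinguish those with an $n^{1-\gamma}$-sparse nonzero kernel vector from those with restricted isometry constant at most $\delta$ at order $\lfloor c_\delta m/\log n\rfloor$. Here $c_\delta>0$ depends only on $\delta$.*
3. *Given $A$ and $k\ge(n/2)^\gamma$, distinguish $k^*(A)<k$ from $s_*(A)\ge k^{2-\eta}$.*

*Proof.* 1) In the second case of Theorem 1, $s_*>n^{1-\epsilon}$ and $k^*\ge\lfloor n^{1-\epsilon}/4\rfloor$. Hölder's inequality also gives $\|z\|_r\ge n^{1/r-1/2-\epsilon/2}\|z\|_2$ on the kernel. Compare with the first case and take $\epsilon$ small.

2) Multiply $A$ on the left by a normalized random sign matrix with $m$ rows. With high probability, it nearly preserves norms on the span of every set of $\lfloor c_\delta m/\log n\rfloor$ columns [12]. Kernel vectors are preserved.

3) In the construction above, put $k=2^{t\lceil\gamma d\rceil}\le\sqrt n$. Take a matrix with $2n$ columns and kernel
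$$\{(f,\ kn^{-1/2}\hat f):\operatorname{supp}f\subseteq S_t\}.$$
In the satisfiable case, let $f$ be the indicator of $U^t$, where $U$ is isotropic of dimension $\lceil\gamma d\rceil$. Both blocks have $\ell_1$ norm $k$ and the first is $k$-sparse, so $k^*<k$. In the other case, $\|\hat f\|_1^2\ge n^{1-\epsilon}\|f\|_2^2$ gives $s_*\ge k^2n^{-\epsilon}/2$. Take $\epsilon<\gamma\eta$. ∎

The linear programs of [1] certify every $k<\sqrt{s_*}/2$. By part 3, no efficient test can improve the exponent $1/2$ in this guarantee, even when $s_*$ is at least a fixed power of $n$.

## IV. Kernel Vectors of Partial Hadamard Matrices

This section proves Theorem 2. Call a distribution on $G\times G$ *admissible* if it is a mixture of distributions $\hat\phi^{\,2}$, where each $\phi$ is a unit vector supported on the pairs $(u,u')$ with $B(u,u')=0$ for all $B\in\mathcal B$.

**Lemma 1.** *If $(\xi,\xi')$ is admissible, $W\subseteq G$ is a subspace and $B\in\mathcal B$, then*
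$$\mathbf H(\xi\bmod W)+\mathbf H(\xi'\bmod W)\ge\operatorname{rank}B|_{W^\perp\times W^\perp}.$$

*Proof.* By concavity it suffices to treat one $\phi$. Let $r$ be the rank, and choose $a_i,a_j'\in W^\perp$ with $B(a_i,a'_j)=\delta_{ij}$ for $i,j\le r$. Let $T_i$ and $T'_j$ be the translations by $(a_i,0)$ and $(0,a'_j)$. Let $\Phi$ be multiplication by $(-1)^{B(u,u')}$, so that $\Phi\phi=\phi$.

In the state $\phi$, the joint spectral distribution of the commuting involutions $\Phi T_i\Phi$ is the law of $((-1)^{\xi\cdot a_i})_i$. That of the $T_j'$ is the law of $((-1)^{\xi'\cdot a'_j})_j$.

The operator $\Phi T_i\Phi=(-1)^{B(a_i,u')}T_i$ anticommutes with $T'_i$ and commutes with the other $T'_j$. Hence joint spectral projections $E$ and $F$ of the two families satisfy $FEF=2^{-r}F$. The Maassen–Uffink inequality for projective measurements [13], [14] bounds the sum of the two entropies below by $-\log\max\|EF\|^2=r$. ∎

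The next lemma is a binary version of an argument of Flanders [15].

**Lemma 2.** *If all forms in a linear space over $\mathbb F_2$ have rank at most $r$, they have an isotropic subspace of codimension at most $4r$.*

*Proof.* We may assume that some $B_1$ has rank $r$. The intersection of its left and right kernels has codimension at most $2r$. Suppose $B$ has rank $r'$ there. In suitable row and column bases, there is a square submatrix in which $B_1$ is $I_r\oplus0_{r'}$ and the lower right block of $B$ is invertible. Let $\Sigma$ be the Schur complement of that block. Then
$$2r\ge\operatorname{rank}B+\operatorname{rank}(B+B_1)\ge2r'+\operatorname{rank}\Sigma+\operatorname{rank}(\Sigma+I)\ge2r'+r.$$
Thus $r'\le r/2$, and we iterate. ∎

For a $G$-valued random variable $X$ with an independent copy $X'$, put $\Delta(X)=\mathbf H(X+X')-\mathbf H(X)$. The entropic polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [16, Theorem 1.8], applied to two copies of $X$, gives a subspace $W$ with
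$$2\mathbf H(X\bmod W)+\dim W-\mathbf H(X)\le11\Delta(X).$$
Since $\mathbf H(X)\le\mathbf H(X\bmod W)+\dim W$, it follows that
$$\mathbf H(X\bmod W)\le11\Delta(X),\qquad \dim W\le\mathbf H(X)+11\Delta(X).\tag{1}$$

*Proof of Theorem 2.* The group $GL_t(\mathbb F_2)$ acts on $G^t$ by combining components, and it preserves $S_t$. Choose $g$ uniformly from this group, and draw $\xi=(\xi_1,\dots,\xi_t)$ from the squared transform of $f\circ g$. The law of $\xi$ is invariant under the group, and $\mathbf H(\xi)\le\mathbf H(\hat f^{\,2})+t^2$. Put $h_j=\mathbf H(\xi_j\mid\xi_{<j})$.

Fix $1\le j\le t-2$ and a value of $\xi_{\le j}$. Transforming in the other components preserves the support condition on components $j+1$ and $j+2$. So the conditional law of $(\xi_{j+1},\xi_{j+2})$ is admissible. By invariance, both of its marginals are the law of one variable $X$.

Take $W$ from (1). By Lemma 1, all forms have rank at most $22\Delta(X)$ on $W^\perp$. By Lemma 2, $\alpha(\mathcal B)\ge d-\dim W-88\Delta(X)$. Therefore
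$$\mathbf H(X)\ge d-\alpha(\mathcal B)-99\Delta(X).\tag{2}$$

We bound the average of $\Delta(X)$ as in the entropic Balog–Szemerédi–Gowers lemma [16, Lemma A.2]. Let $X,X'$ be conditionally independent copies of $\xi_{j+1}$ given $\xi_{\le j}$. Given $\xi_{<j}$, each of $X,X',X+\xi_j,X'+\xi_j$ has entropy $h_j$.

Each of the pairs $(X,X')$ and $(X+\xi_j,X'+\xi_j)$ determines $X+X'$, and together they determine $(X,X',\xi_j)$. Submodularity gives
$$\mathbf H(X+X'\mid\xi_{<j})+h_j+2h_{j+1}\le4h_j.$$
So the average of $\Delta(X)$ is at most $3(h_j-h_{j+1})$. Averaging (2) yields
$$h_{j+1}\ge d-\alpha(\mathcal B)-297(h_j-h_{j+1}).$$
Summing over $j$ gives $\mathbf H(\xi)\ge(t-2)(d-\alpha(\mathcal B))-297d$. ∎

## V. Computation of the Largest Isotropic Subspace

A subspace of $\mathbb F_2^d$ can hold about $d^2$ bits. To use this capacity, we store an assignment in the coefficients of noncommutative polynomials, and let the polynomials act on a space of much smaller dimension.

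### A. A System of Constant Size

Let $a$ be odd, and put $p=2^a+1$, $q=2^{5a}$ and $\mathbb F=\mathbb F_{q^2}$, with conjugation $\bar c=c^q$. Then $3\mid p\mid q+1$. Put $D=304$. Let $p_i=p$ for $i\le300$ and $p_i=q+1$ otherwise. Fix elements $\zeta_i\in\mathbb F$ of order $p_i$, with a common value $\omega$ for $i\le300$.

Write $e\in\mathbb Z^D$ as $(u',u'',c)\in\mathbb Z^{150}\times\mathbb Z^{150}\times\mathbb Z^4$. Let $R$ be the $\mathbb F$-algebra with basis $X^e$ and product
$$X^eX^{\tilde e}=\omega^{u''\cdot\tilde u'-u'\cdot\tilde u''}X^{e+\tilde e}.$$
The last four variables are central, and we call them $\tau,\chi,\kappa,\nu$. Lexicographic leading terms multiply, so $R$ has no zero divisors. Conjugating coefficients defines an anti-automorphism $*$. On matrices, $*$ includes transposition.

We use the following automorphisms, where $i\le301$ and the last three fix all other variables:
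$$\sigma_i:X^e\mapsto\zeta_i^{e_i}X^e,\quad \iota:X^e\mapsto X^{-e},\quad \theta:\chi\mapsto\kappa\chi,\quad\theta':\nu\mapsto\kappa\nu,\quad\iota':\kappa\mapsto\kappa^{-1}.$$
The set $\mathcal J=\{\iota,\iota',\sigma_i\iota,\theta\iota',\theta'\iota'\}$ consists of involutions.

For a formula of size $N$, put $L=\lceil(400N)^{1/198}\rceil$. Call an element of $R$ *small* if its first 300 exponents are $O(L)$ and its last four are $O(L^4)$, with absolute implied constants.

**Proposition 1.** *There are absolute constants $C_1,V,\ell$ such that, for $p\ge C_1L$, one can construct in time polynomial in $p$ a system of equations*
$$x_v^*\,C\,\jmath(x_{v'})=0,\qquad \jmath\in\mathcal J\cup\{\mathrm{id}\},\tag{3}$$
*in vectors $x_v\in R^{\ell_v}$, where $0\le v\le V$ and $\ell_v\le\ell$. The matrices $C$ have small entries, and:*

1. *If the formula is satisfiable, there is a solution with all $x_v$ nonzero and small.*
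2. *If there is a solution with all $x_v$ nonzero, the formula is satisfiable.*
3. *For each $v\ge1$, the system contains an equation $x_v^*C_0x_v=0$ with this property: every $\mathbb F$-subspace of $R^{\ell_v}$ on which $x^*C_0x'$ vanishes identically projects injectively to some coordinate.*

The proof is in the Appendix.

### B. Recovering Polynomials from Subspaces

Let $M$ be the space of $\mathbb F$-valued functions on $\mathbb Z_p^{150}\times\mathbb Z_{q+1}^4$, and let $b=p^{150}(q+1)^4$ be its dimension. Define an action of $R$ and a nondegenerate form by
$$(X^ef)(y,z)=\omega^{u''\cdot(2y-u')}f(y-u',z-c),\qquad\langle f,f'\rangle=\sum_{y,z}\overline{f(-y,-z)}f'(y,z).$$
Direct substitution gives three facts.

- The adjoint of $x\in R$ is $x^*$.
- There are operators $E_i$ of order $p_i$ with $E_iX^eE_i^{-1}=\zeta_i^{e_i}X^e$. For the three groups of coordinates, they are multiplication by a character of $y$, translation of a coordinate of $y$ by $1/2\bmod p$, and multiplication by a character of $z$.
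- Each $\jmath\in\mathcal J$ is induced by conjugation with an invertible operator $J_\jmath$, composed of the $E_i$ and linear changes of $(y,z)$.

By the second fact, the monomials indexed by $\Lambda=\prod_i\mathbb Z_{p_i}$ form a basis of the image $\mathcal E$ of $R$. Thus $\dim\mathcal E=|\Lambda|=p^{150}b$.

Let $M_0$ consist of the functions supported on $z=0$. Its translates under the central variables span $M$. Restriction to $M_0$ therefore identifies $\mathcal E$ with $M\otimes M_0^\vee$, where $M_0^\vee$ is the dual space.

Put $h_i=\lceil p_i/100\rceil$ and $\Omega_0=\prod_i\{0,\dots,h_i-1\}$. On $\mathbb F^p$, let $F_i=\operatorname{diag}(1,\omega,\dots,\omega^{p-1})$ for $i\le300$ and $F_i=I$ otherwise. On $M^\ell\otimes\mathbb F^p$, let $\Pi_i$ be the spectral projection of $E_i\otimes F_i$ for the eigenvalues $\zeta_i^j$ with $0\le j<h_i$.

For a subspace $U\subseteq M^\ell$, write $\tilde U=U\otimes\mathbb F^p$ and
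$$\mu(U)=\frac{\dim U}{b},\qquad\partial(U)=\frac{\dim(\tilde U+\sum_i\Pi_i\tilde U)-\dim\tilde U}{pb}.$$
As in Kronecker's theorem on Hankel matrices, near invariance under these truncations detects low degree.

**Lemma 3.**

1. *If $x\in R^\ell$ is nonzero and small, then $\mu(xM)\ge1-O(L/p)$ and $\partial(xM)=O(L/p)$.*
2. *Suppose $U$ is invariant under the central variables. Let $\mathcal X(U)$ be the space of $x\in R^\ell$ supported on $\Omega_0$ with $xM\subseteq U$. Then*
$$\dim\mathcal X(U)\ge\big(\mu(U)-D\,100^D\,\partial(U)\big)|\Omega_0|.$$

*Proof.* 1) Let the $i$th exponents of $x$ be bounded by $\beta p_i$, with $\beta=O(L/p)$. Left multiplication by a nonzero entry of $x$ is injective on the part of $\mathcal E$ supported on a box with sides $\lfloor(1-2\beta)p_i\rfloor$. As a left module, $\mathcal E$ is a sum of copies of $M$. This bounds $\mu$.

On $M\otimes\mathbb F^p$, the eigenspaces of $E_i\otimes F_i$ have equal dimension, and $X^e$ shifts them cyclically by $e_i$. So $\Pi_ix-x\Pi_i$ has rank at most $4\beta pb$. This bounds $\partial$.

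2) Let $\mathcal I=\{x\in\mathcal E^\ell:xM\subseteq U\}$. It is identified with $U\otimes M_0^\vee$ and has dimension $\mu|\Lambda|$. Let $\Pi'_i$ keep the monomials with $0\le e_i<h_i$.

The contragredient action of $E_i$ on $M_0^\vee$ is a sum of $p^{149}$ copies of $F_i$. Hence
$$\dim(\mathcal I+\Pi_i'\mathcal I)-\dim\mathcal I\le\partial|\Lambda|.$$
Put $\Pi'=\prod_i\Pi_i'$. Applying the projections one at a time shows that $\Pi'x\in\mathcal I$ on a subspace of $\mathcal I$ of codimension at most $D\partial|\Lambda|$.

Choose $\dim\mathcal I$ coefficient positions onto which $\mathcal I$ projects bijectively. Some translate of $\Omega_0$ contains at least a fraction $|\Omega_0|/|\Lambda|$ of them. Right multiplication by monomials preserves $\mathcal I$, so $\dim\Pi'\mathcal I\ge\mu|\Omega_0|$. Thus $\dim\mathcal X(U)\ge\mu|\Omega_0|-D\partial|\Lambda|$. ∎

### C. Proof of Theorem 3

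Put $c_0=1$, $c_v=2\ell$ for $v\ge1$, and $\Psi_0=2\ell V$. Choose a constant integer $P$ so large that
$$\eta_0:=D\,100^D(\Psi_0+1)\ell/P<1/(4\Psi_0).$$
Let $G$ be the direct sum, over $v$, of $p(P+c_v)$ copies of $M^{\ell_v}$ and $P$ copies of $(M^{\ell_v}\otimes\mathbb F^p)^\vee$. Regard $G$ as a space over $\mathbb F_2$.

Consider any $\mathbb F_2$-subspace of $G$. Its components in the copies of $M^{\ell_v}$ generate a space $U_v$ over $\mathbb F$ and the central variables. Its components in the dual copies span an $\mathbb F$-space $Y_v$. We require:

- $\langle U_v,CJ_\jmath U_{v'}\rangle=0$ for each equation (3);
- $Y_v$ annihilates $\tilde U_v+\sum_i\Pi_i\tilde U_v$.

These requirements amount to polynomially many biadditive equations on pairs of vectors in the subspace. Their $\mathbb F_2$-coordinates define $\mathcal B$. Taking all copies of $U_v$ and the largest allowed $Y_v$, we get
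$$\alpha(\mathcal B)=10a\,pb\Big(P\sum_v\ell_v+\max\Psi\Big),\qquad\Psi=\sum_v\big(c_v\mu(U_v)-P\partial(U_v)\big).\tag{4}$$
The maximum is over centrally invariant spaces satisfying the first requirement.

Choose $p=\Theta(L)$ with $p/L$ above a sufficiently large constant. For $U_v=x_vM$, the first requirement follows from (3), because
$$\langle xf,CJ_\jmath x'f'\rangle=\langle f,x^*C\jmath(x')J_\jmath f'\rangle.\tag{5}$$
Thus Proposition 1 and Lemma 3 give $\max\Psi\ge\Psi_0+3/4$ for a satisfiable formula.

Conversely, suppose $\Psi>\Psi_0+1/2$. Then $P\partial(U_v)\le(\Psi_0+1)\ell$, so
$$\dim\mathcal X(U_v)\ge(\mu(U_v)-\eta_0)|\Omega_0|.$$
For $x\in\mathcal X(U_v)$ and $x'\in\mathcal X(U_{v'})$, equation (5) shows that $x^*C\jmath(x')$ acts as zero. Its $i$th exponents have absolute value below $p_i/2$, so it is zero in $R$.

Part 3 of Proposition 1 now gives $\mu(U_v)\le1+\eta_0$ for $v\ge1$. Combining this with $\Psi>\Psi_0+1/2$ and $\mu(U_0)\le\ell$, we obtain $\mu(U_0)>1/4$ and $\mu(U_v)>1/2$ for $v\ge1$. Every $\mathcal X(U_v)$ is therefore nonzero, and the formula is satisfiable.

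The dimension of $G$ is
$$d=\Theta(apb)=\Theta(L^{171}\log L)=O(N^{7/8}).$$
By (4), we have a known integer $k\le(1-\gamma)d$, with $\gamma>0$ absolute, such that $\alpha\ge k+\gamma d$ for satisfiable formulas and $\alpha\le k$ otherwise.

It remains to remove the offset $k$. On $G^r$, impose every form on every pair of components. Each isotropic subspace then lies in $U^r$ for some isotropic $U\subseteq G$. Restrict these forms to the kernel of a uniformly random linear map $G^r\to\mathbb F_2^{rk}$. The dimension $d'$ of this kernel lies between $\gamma rd$ and $rd$.

In the satisfiable case, an isotropic subspace of dimension at least $\gamma rd\ge\gamma d'$ survives. In the other case, a fixed $U^r$ meets the kernel in dimension at least $2d$ with probability at most $4\cdot2^{-4d^2}$, by counting its subspaces of dimension $2d$. There are at most $2^{d^2}$ choices of $U$. So with probability $1-o(1)$, every isotropic subspace has dimension below $2d\le2d'/(\gamma r)$. Take $r\ge2/(\gamma\eta)$. ∎

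## VI. Conclusions

Under ETH, the order up to which the $\ell_1$-CMSV is large cannot be estimated within a fixed power of $n$, even for partial Hadamard matrices. The best polynomial-time approximation factor for $s_*$ is therefore $n^{\Theta(1)}$, and the square-root guarantee of the linear programs in [1] has the best possible exponent as a function of $s_*$.

Our constant $\gamma$ is very small. We have not determined whether the factor $\sqrt n$ itself is optimal, or whether a polynomial factor is NP-hard. By Theorem 2, the first question would be settled by proving Theorem 3 with $\gamma$ arbitrarily close to $1/2$.

## Appendix: Proof of Proposition 1

### A. An Anisotropic Form

For $w=(w_e)_{e\in\{0,1\}^D}$ with entries in $R$, put
$$\mathsf N(w)=\sum_ew_e^*X^ew_e.$$
The second part of the next lemma adapts the Tsen–Lang counting argument [17].

**Lemma 4.** *If $\mathsf N(w)=0$, then $w=0$. Let $\Omega$ be the set of lattice points in a bounded convex set. As each $w_e$ ranges over the elements supported on $\{u:2u+e\in\Omega\}$, the values $\mathsf N(w)$ are exactly the elements $c=c^*$ supported on $\Omega$.*

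*Proof.* The leading exponents of the nonzero summands have different parities, so they cannot cancel. This proves the first claim.

The exponent $u+u'+e$ is the midpoint of $2u+e$ and $2u'+e$. Hence $\mathsf N(w)$ is supported on $\Omega$. Given $c$, the equation $\mathsf N(w)=z\bar z\,c$, with $z\in\mathbb F$, consists of $|\Omega|$ quadratic forms over $\mathbb F_q$ in $2|\Omega|+2$ variables. The number of variables exceeds the sum of the degrees, so the Chevalley–Warning theorem gives a nonzero solution. By the first claim $z\ne0$, and we divide by $z$. ∎

### B. Encoding the Formula in Arrays

Let $\varpi\in\mathbb F$ have order three. Introduce unknowns $\beta_j\in\mathbb F$ for the variables, and a homogenizing unknown $\beta_0$. Represent literals by $\beta_j$ or $\beta_j+\beta_0$. Form the linear expressions $\beta_j+\varpi\beta_0$ and $\beta_j+\varpi^2\beta_0$ for each variable, and $l_1+\varpi l_2+\varpi^2l_3$ for each clause with literals $l_1,l_2,l_3$. Require every expression $z$ to satisfy
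$$z\bar z=\beta_0\bar\beta_0.\tag{6}$$

If $\beta_0=0$, all unknowns vanish. If $\beta_0=1$, the conditions for a variable say that $\beta_j\in\{0,1\}$, and the condition for a clause says that its literals are not all equal. So (6) has a nonzero solution exactly when the formula is satisfiable.

Let $Q=\{0,\dots,L-1\}^{100}$. Some sphere $|i|^2+|j|^2=\varrho$ contains at least $L^{198}/200\ge2N$ pairs $(i,j)\in Q^2$. Give the variables distinct addresses on this sphere, and likewise the expressions.

Whenever the variable at $(i,j)$ occurs in the expression at $(i',j')$, draw an edge from $i$ to $j'$. This bipartite multigraph has degree at most $6|Q|$. Color its edges properly and greedily with colors $(c,l)\in\{1,\dots,12\}\times Q$.

We use the following arrays on the cells $(i,j,l)\in Q^3$. Each depends only on its displayed arguments.

- One constant array holds $\beta_0$, and an array $\beta(i,j)$ holds the variables.
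- Arrays $r_c(i,l)$, $r'_c(j,l)$ and $y_1(i,j),y_2(i,j),y_3(i,j)$ carry the variables to the expressions. For an edge of color $(c,l)$, impose $\beta=r_c$ at $(i,j,l)$, then $r_c=r'_c$ at $(i,j',l)$, and equate $r'_c$ with the appropriate input array $y$ at $(i',j',l)$.
- At the cell $(i',j',0)$ of an expression, arrays $g$ and $g'$ hold its value and $\beta_0$, respectively.

All unused entries are set to zero. Every condition, including independence of an argument, is *local*: it is a linear equation in the entries at one cell and its immediate predecessors. The solutions correspond bijectively to the vectors $(\beta_0,\beta)$.

Identify an array $f$ with $\sum_uf(u)X^u$, where $u\in\mathbb Z^{300}$. As in Behrend's construction [18], we use the strict convexity of the sphere. The element $g^*g-g'^*g'$ is supported on $|u|^2\le4\varrho$. Its only possible boundary coefficients are $g(u)\overline{g(u)}-g'(u)\overline{g'(u)}$, at the points $2u$. By Lemma 4, condition (6) is equivalent to
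$$g^*g-g'^*g'=\mathsf N(w)\tag{7}$$
for some $w$ with the supports prescribed by $\Omega=\{(u,0):|u|^2<4\varrho\}$. These support conditions are also local.

We now have $O(1)$ arrays on a box of side $O(L)$, subject to local equations and (7). A nonzero solution exists exactly when the formula is satisfiable.

### C. Expressing Local Equations in the Ring

Let $R_0$ be generated by the $X^u$ and $\tau^{\pm1}$. A *relation* on a vector $\mathbf g$ of unknowns is an equation
$$\sum_{l=0}^{O(L^2)}c_l\,\sigma_i^{2l}(\mathbf g)=0,\qquad i\le301,\tag{8}$$
where the $c_l$ are rows of small elements of $\mathbb F[\tau^{\pm1}]$ fixed by $\sigma_i$.

For every unknown $f$ and every $i\le301$, prescribe an interval $I$ of exponents. It is bounded by $O(L)$ for $i\le300$ and by $O(L^2)$ for $i=301$. For the original arrays, the last interval is $\{0\}$. Impose the relation
$$\prod_{j\in I}(\sigma_i^2-\zeta_i^{2j})f=0.\tag{9}$$
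Since $p_i$ is odd, this confines the $i$th exponents to $I$ modulo $p_i$. Call a solution *reduced* if they lie in $I$ itself.

On reduced solutions, Lagrange interpolation writes the part of $f$ with a given $i$th exponent as a polynomial in $\sigma_i^2$ applied to $f$. Hence 300 relations and auxiliary unknowns, with sufficiently wide intervals, compute
$$T_c:X^u\tau^j\longmapsto X^u\tau^{j+c|u|^2}\qquad(c=2\text{ or }-1).$$

Left multiplication by a variable shifts an array, up to known nonzero factors. Introduce these shifts as further unknowns. The local equations at any cell span a space of bounded dimension. They therefore form $O(1)$ families of the type "$\sum_jb_j(u)f_j(u)=0$ for all $u$," with known arrays $b_j$. In
$$T_{-1}\Big(\sum_j(T_2b_j)(T_2f_j)\Big),$$
the pair of positions $u,u'$ contributes the power $\tau^{|u-u'|^2}$. The part of degree zero in $\tau$ is thus $\sum_u\sum_jb_j(u)f_j(u)X^{2u}$. Its vanishing is one more relation.

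We obtain a system with $O(1)$ unknowns $\mathbf g$. It consists of (7), of $O(1)$ relations, and of $O(1)$ left-linear equations with small coefficients in $R_0$. The auxiliary unknowns are linear images of the original arrays. So a nonzero reduced solution exists exactly when the formula is satisfiable.

### D. Shortening the Relations

The ring $R$ is a finite module over its center, so inverting its nonzero central elements gives a division ring $\mathbb D$. Let $\mathbb D_0$ be the division ring generated by $R_0$ and $\kappa$. It has finite dimension over the central field $Z$ generated over $\mathbb F$ by $\kappa$ and the $p_i$th powers of the first 301 variables. Moreover, $\mathbb D=\mathbb D_0\otimes_ZZ(\chi,\nu)$.

Part E will enforce each automorphism $\sigma\in\{\sigma_i,\theta,\theta'\}$ only up to a *twist*
$$\tilde\sigma(f)=\sigma(f)\lambda_\sigma,\qquad 0\ne\lambda_\sigma\in\mathbb D.$$
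We therefore build a system that tolerates arbitrary twists. Keep (7) and the left-linear equations, and add
$$\tilde\theta\mathbf g=\tilde\theta'\mathbf g=\mathbf g,\qquad\tilde\theta\tilde\sigma_i\mathbf g=\tilde\theta'\tilde\sigma_i\mathbf g=\tilde\sigma_i\mathbf g,\qquad\tilde\sigma_i\tilde\sigma_j\mathbf g=\tilde\sigma_j\tilde\sigma_i\mathbf g.\tag{10}$$
Replace each relation (8) by the following equations, with two new unknowns:
$$(\tilde\sigma_i^2-\chi)h=\sum_l\chi^lc_l\mathbf g,\qquad\tilde\theta'h=h,\qquad(\tilde\theta^2-\nu)h'=h.\tag{11}$$

A reduced solution of the old system extends to the new one with all $\lambda_\sigma=1$. Indeed, dividing $\chi^l-\sigma_i^{2l}$ by $\sigma_i^2-\chi$ gives a polynomial $h=\sum h_l\chi^l$ of degree $O(L^2)$, and we take
$$h'=\sum_l\frac{h_l\chi^l}{\kappa^{2l}-\nu}.$$
The common denominator is central and small.

**Lemma 5.** *If the new system has a nonzero solution in $\mathbb D$ for some choice of twists, the formula is satisfiable.*

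*Proof.* **1) Normalization.** The degree in $\chi$ is additive on products and is preserved by $\sigma_i$. So $\tilde\sigma_i^2$ changes it by an even number, and $\tilde\sigma_i^2-\chi$ is injective. The same argument with $\nu$ applies to $\tilde\theta^2-\nu$. By (11), $\mathbf g\ne0$.

We may multiply all unknowns on the right by any $\lambda\ne0$, if we replace $\lambda_\sigma$ by $\sigma(\lambda)^{-1}\lambda_\sigma\lambda$. Make one coordinate of $\mathbf g$ equal to one. Then (10) gives $\lambda_\theta=\lambda_{\theta'}=1$.

Since $\kappa$ has infinite order, the elements fixed by both $\theta$ and $\theta'$ are exactly those of $\mathbb D_0$. Thus $\mathbf g$ and all $\lambda_{\sigma_i}$ lie in $\mathbb D_0$, and each $h$ is independent of $\nu$. The maps $\tilde\sigma_i$ commute at the element one, and hence everywhere.

**2) Each $h$ is a Laurent polynomial in $\chi$.** We use a discrete residue argument, as in [19]. Expand in a basis of $\mathbb D_0$ over $Z$ to reduce to scalar rational functions.

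Fix $c\ne0$ in the algebraic closure $\bar Z$, and fix $j\ge1$. Let $r_l(f)$ be the coefficient of $(\chi/(c\kappa^{2l})-1)^{-j}$ in the expansion of $f$ at $c\kappa^{2l}$. Only finitely many of these coefficients are nonzero. By (11),
$$r_l(h)=r_{l+1}(h')-\nu\,r_l(h'),\qquad\text{so}\qquad\sum_l\nu^{-l}r_l(h)=0.$$
The coefficients $r_l(h)$ lie in $\bar Z$, over which $\nu$ is transcendental. They all vanish, so $h$ has no finite nonzero pole.

The additive map $\chi^lf\mapsto\tilde\sigma_i^{2l}f$, for $f\in\mathbb D_0$, therefore annihilates $(\tilde\sigma_i^2-\chi)h$. Applying it to (11) proves (8) with $\tilde\sigma_i$ in place of $\sigma_i$.

**3) Removing the twists.** By the twisted relations (9), a nonzero coordinate of $\mathbf g$ generates a finite-dimensional $\mathbb F$-space on which the commuting maps $\tilde\sigma_i^2$ are diagonalizable. Their eigenvalues are powers of $\zeta_i$.

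Multiply a common eigenvector on the left by a suitable monomial to obtain a common fixed element $\lambda\ne0$. Then $\tilde\sigma_i^2(f\lambda)=\sigma_i^2(f)\lambda$. Hence $\mathbf g\lambda^{-1}$ solves the untwisted system of Part C over $\mathbb D_0$.

**4) Reduction.** Clear denominators by an element of $Z$. By (9), the solution has the form $\sum_zz\,\mathbf g_z$, where $z$ runs over monomials in the generators of $Z$ and each $\mathbf g_z$ is reduced. These monomials are central and are fixed by $*$ and by every $\sigma_i$.

When $C_1$ is large, the $i$th exponents produced by substituting reduced vectors into the system have absolute value below $p_i/2$. We may therefore compare the coefficients of the monomials $z$. Each $\mathbf g_z$ satisfies all the linear conditions. For the lexicographically largest $z$ with $\mathbf g_z\ne0$, the coefficient of $z^2$ shows that $\mathbf g_z$ also satisfies (7). This is a nonzero reduced solution. ∎

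### E. Passing to the Form (3)

Each of $\sigma_i,\theta,\theta'$ is a product of two members of $\mathcal J$. Let $\mathcal S$ be the set of words of length at most four in the free product of groups of order two indexed by $\mathcal J$. Give $x_0$ one coordinate $x_{\mathsf s,f}$ for each $\mathsf s\in\mathcal S$ and each unknown $f$ of Part D. This coordinate stands for the twisted image of $f$ under $\mathsf s$.

Equation (7) already has the form (3). Every other equation becomes $c\,x_0=0$ for a small row $c$. This is equivalent to $x_0^*c^*c\,x_0=0$.

For $\jmath\in\mathcal J$, consider the vectors
$$y=(x_{\jmath\mathsf s,f}),\qquad y'=(\jmath(x_{\mathsf s,f})),$$
indexed by all $f$ and all $\mathsf s$ with $\mathsf s,\jmath\mathsf s\in\mathcal S$. Since $\jmath$ is an involution, $y=0$ if and only if $y'=0$. For each pair of positions $i,j$, introduce a vector $x_v=(\eta_1,\eta_2,w)$ and impose
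$$\mathsf N(w)=\eta_1^*\eta_2+\eta_2^*\eta_1,\qquad\eta_1^*y_i+\eta_2^*y_j=0,\qquad\eta_1^*y_i'+\eta_2^*y_j'=0.\tag{12}$$
This completes the system. Its numbers of unknowns and equations are absolute constants. We verify the three claims of Proposition 1.

1) Take the untwisted solution from Part D. Let $\Theta$ be a small central common denominator of all the elements $\mathsf s(f)$, and put $x_{\mathsf s,f}=\mathsf s(f)\Theta$. Then $x_0$ is nonzero and small, and $y'$ is a central multiple of $y$.

Suppose $y_i,y_j$ are supported on a centered box with positive integer half-sides. Seek $\eta_1^*,\eta_2^*$ on its dilation by $2D$. Since $(1+1/(2D))^D<2$, the second equation in (12) has more scalar unknowns than scalar constraints. It has a nonzero small solution, which also satisfies the third equation. Lemma 4 supplies a small $w$.

2) Suppose all $x_v$ are nonzero. By Lemma 4, $(\eta_1,\eta_2)\ne0$ in each instance of (12). So $(y_i,y_j)$ and $(y'_i,y'_j)$ lie on a common right line in $\mathbb D^2$. As this holds for every pair, $y=y'\lambda_\jmath$ for some $\lambda_\jmath\ne0$.

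Every coordinate $x_{\mathsf s,f}$ is therefore the corresponding twisted image of $x_{1,f}$. These latter coordinates form a nonzero solution of the system in Part D, and Lemma 5 applies.

3) Let $C_0$ be the matrix of the first equation in (12), and let $x^*C_0x'$ vanish on a subspace. Suppose the projection to $\eta_1$ is not injective. Then the subspace contains a nonzero vector with $\eta_1=0$. By Lemma 4, this vector has $w=0$ and $\eta_2\ne0$.

Pairing with it shows that every vector of the subspace has $\eta_1=0$, and hence $w=0$. So the projection to $\eta_2$ is injective. ∎

## References

[1] G. Tang and A. Nehorai, "Performance analysis of sparse recovery based on constrained minimal singular values," arXiv:1004.4222, 2010.

[2] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization," *Math. Program.*, vol. 127, 2011.

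[3] A. d'Aspremont and L. El Ghaoui, "Testing the nullspace property using semidefinite programming," *Math. Program.*, vol. 127, 2011.

[4] A. M. Tillmann and M. E. Pfetsch, "The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[5] J. Weed, "Approximately certifying the restricted isometry property is hard," arXiv:1704.00468, 2017.

[6] T. Wang, Q. Berthet, and Y. Plan, "Average-case hardness of RIP certification," in *Proc. NIPS*, 2016.

[7] V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren, "Inapproximability of finding sparse vectors in codes, subspaces, and lattices," arXiv:2410.02636.

[8] V. Bhattiprolu, "Inapproximability of $\ell_1\to\ell_2$ subspace distortion," arXiv:2611.22531, 2026.

[9] X. Bei, S. Chen, J. Guan, Y. Qiao, and X. Sun, "From independent sets and vertex colorings to isotropic spaces and isotropic decompositions," arXiv:1904.03950, 2019.

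[10] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[11] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek, and S. Rao, "An improved lower bound for sparse reconstruction from subsampled Hadamard matrices," in *Proc. FOCS*, 2019.

[12] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

[13] H. Maassen and J. B. M. Uffink, "Generalized entropic uncertainty relations," *Phys. Rev. Lett.*, vol. 60, 1988.

[14] M. Krishna and K. R. Parthasarathy, "An entropic uncertainty principle for quantum measurements," *Sankhyā A*, vol. 64, 2002.

[15] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[16] W. T. Gowers, B. Green, F. Manners, and T. Tao, "On a conjecture of Marton," *Ann. of Math.*, vol. 201, 2025; arXiv:2311.05762.

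[17] S. Lang, "On quasi algebraic closure," *Ann. of Math.*, vol. 55, 1952.

[18] F. A. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Natl. Acad. Sci. USA*, vol. 32, 1946.

[19] S. Chen and M. F. Singer, "Residues and telescopers for bivariate rational functions," *Adv. Appl. Math.*, vol. 49, 2012.
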